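# An Uncomputable Gap Between Decision Trees and Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how wide a single-hidden-layer ReLU network must be for its thresholded output to approximate an axis-aligned decision tree. Every positive error can be reached at some width. We ask whether one width suffices for every error when the weights are unrestricted. Equivalently, we ask whether the width needed to fit a random sample labelled by the tree stays bounded as the sample grows.

We prove that this question is undecidable. There is a single tree on four features such that, when only its root threshold varies over the rationals, the thresholds that give bounded width form a complete recursively enumerable set. The number of leaves is fixed, yet the required width, when finite, is not bounded by any computable function of the threshold. When it is infinite, error $\varepsilon$ requires width of order at least $\log\log(1/\varepsilon)$. Two hidden layers of fixed size suffice for the whole family.

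The proof passes to the discontinuous limits of bounded-width networks. We design a tree that forces the jumps of any nonzero limit to record a halting computation.

## 1 Introduction

A predictor is easier to audit when it can be compared with an explicit set of rules. The standard rule-based model is the axis-aligned decision tree, whose positive class is a finite union of boxes. A shallow network instead thresholds a score

$$f(x)=c+\sum_{i=1}^{K}v_i\,[w_i^\top x-b_i]_+ . \tag{1}$$

Kumar (2026) compared the two models and distinguished matching the tree's *score* from matching its *decisions*. The indicator of a box has infinite Radon total variation ($\mathcal R\mathrm{TV}$), whereas a smooth score of finite $\mathcal R\mathrm{TV}$ recovers the box after thresholding. That paper concludes that classification is the easy goal. Its theorems concern infinite width, while its experiments track the thresholded accuracy as a finite width increases.

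**Two width questions.** Finite width raises two different questions.

1. **Width for a given error.** Does some network reach error $\varepsilon$? Universal approximation says yes.
2. **One width for all errors.** Is there a width at which changing the weights alone drives the error to zero?

The second question asks whether a fixed architecture is adequate for the tree. For one box in $\mathbb R^d$, a width of $2d$ is enough. For a general tree one might hope for a criterion in terms of its splits, or at least for a bound on the width whenever an adequate width exists.

**This paper.** We show that there is no effective criterion and no computable bound. The result asks only for approximation in probability, so it does not depend on tie-breaking, on null sets, or on whether an optimal network exists.

**Contributions (informal).**

1. *Undecidability.* No algorithm decides whether bounded width suffices. This holds for a fixed tree on four features with uniform inputs and one variable threshold (Theorem 3).
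2. *An uncomputable gap.* Within that family, the finite widths have no computable bound, although the trees have constant size (Corollary 4).
3. *Rates and samples.* For every tree, the required width is either bounded or $\Omega(\log\log(1/\varepsilon))$. Its limit equals the limit of the width needed to fit a growing sample (Proposition 2).

## 2 Related Work

**Complexity measures for neural functions.** The $\mathcal R\mathrm{TV}$ seminorm describes shallow networks of bounded norm and unlimited width (Savarese et al., 2019; Ongie et al., 2020; Parhi and Nowak, 2021). Kumar (2026) applied it to trees. We take the classification question from that work and study the opposite regime, with bounded width and unlimited norm.

**Decision regions of one hidden layer.** For threshold units, the problem of describing the attainable regions goes back at least to Gibson and Cowan (1990). Brightwell, Kenyon and Paugam-Moisy (1996) gave local criteria in the plane and found a nonlocal obstruction. The identity between opposite sectors used in Appendix D belongs to this line of work. For ReLU units, two hidden layers represent every continuous piecewise linear function (Brunck et al., 2026; Zimmermann, 2026), so one hidden layer is the only depth at which our question arises.

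**Limits of networks.** Networks of fixed size do not form a closed set in $L^p$ (Petersen et al., 2021). Dereich and Kassing (2024) enlarged the shallow ReLU class by allowing discontinuous responses. Our jump networks are an enlargement of the same kind.

**Hardness and undecidability.** Fitting finite data at a given width is NP-hard in fixed dimension (Froese and Hertrich, 2023), and $\exists\mathbb R$-complete with two outputs (Bertschinger et al., 2023). These problems are decidable. The second proof already uses the break lines of a planar network to carry variables. Our gadgets also resemble the optical systems of Reif, Tygar and Yoshida (1994). Encoding word equations by matrix products is classical in the theory of probabilistic automata (Paz, 1971).

## 3 Problem Setup

**Data space and trees.** Inputs are uniform on $[0,1]^d$. After rescaling, any other box may be used. A tree $T$ tests single coordinates against rational thresholds and assigns a label $\sigma_T(x)\in\{\pm1\}$.

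**Shallow networks.** A network (1) of width $K$ predicts $+1$ where $f\ge0$ and $-1$ elsewhere. Its error is the probability of disagreeing with $T$. Let $W_T(\varepsilon)$ be the least width that achieves error at most $\varepsilon$. It is finite for $\varepsilon>0$ (Pinkus, 1999). Put

$$W_T=\sup_{\varepsilon>0}W_T(\varepsilon)\in\mathbb N\cup\{\infty\}.$$

Thus $W_T\le K$ exactly when the infimum of the error at width $K$ is zero.

**Jump networks.** A *jump network* is a finite sum

$$F=\lambda_0+\sum_i\lambda_i\,\mathbf 1\{\ell_i>0\},$$

where all $\lambda_i$ and $\ell_i$ are affine. We ignore its values on the hyperplanes $\ell_i=0$. A *chamber* of a hyperplane arrangement is a component of the open cube with those hyperplanes removed.

**Lemma 1 (Limits at bounded width).**

(a) Let $F_0,F_1$ be jump networks. Suppose that almost everywhere either $\sigma_TF_0>0$, or $F_0=0$ and $\sigma_TF_1>0$. Then $W_T<\infty$.

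(b) If $W_T<\infty$, there is a finite arrangement, containing the splits of $T$, with the following property. For every union $U$ of chambers on which both labels occur, some jump network $F$ is affine on each chamber, satisfies $\sigma_TF\ge0$ on $U$, and is not identically zero on $U$.

The next proposition collects general facts about $W_T$.

**Proposition 2.**

(a) Given $T$ and $K$, one can decide whether $W_T\le K$.

(b) If $W_T=\infty$, then $W_T(\varepsilon)\ge c_d\log\log(1/\varepsilon)$ for all sufficiently small $\varepsilon$, where $c_d>0$ depends only on $d$.

(c) Almost surely, the least width that correctly classifies the first $n$ points of an i.i.d. sample tends to $W_T$.

Both results are proved in Appendix A.

## 4 Classification at Bounded Width is Undecidable

For a tree $T$, let $T_\theta$ be the tree obtained by replacing its root threshold with $\theta$.

**Theorem 3.** There is a decision tree $T$ on $[0,1]^4$ such that

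$$\{\theta\in\mathbb Q\cap[0,1]:W_{T_\theta}<\infty\}$$

is many-one complete among the recursively enumerable sets. In particular, this set is undecidable.

**Corollary 4.** No computable function $b:\mathbb Q\to\mathbb N$ satisfies $W_{T_\theta}\le b(\theta)$ for all rational $\theta$ with $W_{T_\theta}<\infty$. In particular, no function of the dimension and the number of leaves bounds the finite values of $W_T$.

*Proof.* Such a bound and Proposition 2(a) would decide the set in Theorem 3. ∎

*Proof outline for Theorem 3.* Write an input as $(p,z)\in\mathbb R^2\times\mathbb R^2$. The label depends on the region that contains $p$ and the quadrant that contains $z$. Near $z=0$, a limit of classifiers is described to leading order by a planar jump network $g(p)$ and an offset $\lambda$ between quadrants. The labels impose three kinds of constraint:

$$g=0,\qquad 0\le g\le\lambda,\qquad -\lambda\le g\le0.$$

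A jump of $g$ extends along a whole line and cannot cross a rectangle on which $g=0$. Two such rectangles touching at a corner form a pinhole, which confines nearby lines to a pencil. We arrange segments along which $g$ must vanish, so that the jumps of lines meeting there cancel. Together these devices impose linear equations on finitely supported nonnegative measures.

The root threshold selects one vertical line. The equations allow a jump across it only if a given computation halts.

The main difficulty is that a limit obeys only weak inequalities. A sequence of networks can classify different regions at very different magnitudes, and a single limit may then miss some constraints. We prevent this by tying every magnitude to the selected jump. If the computation does not halt, that jump vanishes. This forces $\lambda=0$, then $g=0$, and finally the vanishing of all first-order terms in $z$. The result contradicts Lemma 1(b).

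If the computation halts, we construct $g$ with bounds independent of the running time and apply Lemma 1(a). This uniformity lets one tree serve every input. Appendices B–E give the full proof. ∎

**Remark (Depth, activations and distributions).** For a tree with positive leaves $B_1,\dots,B_n$, the score

$$\sum_{i=1}^n[1-C\operatorname{dist}_1(x,B_i)]_+-\tfrac12$$

has two hidden layers and at most $(2d+1)n$ units. Its error tends to zero as $C\to\infty$. Corollary 4 therefore also separates one hidden layer from two.

Theorem 3 is unchanged for any distribution equivalent to Lebesgue measure on the cube. It also holds for any non-affine continuous activation with finitely many linear pieces, since on a bounded domain such an activation and ReLU simulate each other with constant overhead.

## 5 Conclusion and Future Work

Thresholding removes the obstruction to representing a box at infinite width. At finite width, no algorithm can tell whether a given tree admits an adequate shallow architecture.

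This is a worst-case statement about the limit of vanishing error. The tree is specially constructed, and the theorem gives no large lower bound at ordinary error levels.

**Future Directions.** We do not settle the case of three features. We also do not know the true growth of $W_{T_\theta}(\varepsilon)$ when it is unbounded. It would be useful to identify broad classes of trees for which $W_T$ can be computed.

## Supplementary Materials

- Appendix A: limits at bounded width (Lemma 1 and Proposition 2).
- Appendix B: equations between measures.
- Appendix C: construction of the tree.
- Appendix D: bounded width forces halting.
- Appendix E: halting gives bounded width (end of the proof of Theorem 3).

## A Limits at Bounded Width

**Proof of Lemma 1.** (a) Wherever $\ell\ne0$, the function $\delta^{-1}([\ell+\delta\lambda]_+-[\ell]_+)$ equals $\lambda\mathbf 1\{\ell>0\}$ for small $\delta>0$. Hence $F_0+\varepsilon F_1$ is an almost everywhere limit of networks whose width does not depend on $\varepsilon$. At almost every point, it has strict sign $\sigma_T$ for small $\varepsilon$. Apply dominated convergence, first as $\delta\to0$ and then as $\varepsilon\to0$.

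(b) Choose networks $f_n$ of fixed width with summable errors. Almost every point is then correctly classified for all large $n$. Write

$$f_n=\lambda_{0,n}+\sum_i\lambda_{i,n}\mathbf 1\{\ell_{i,n}>0\},$$

where each $\ell_{i,n}$ has a coefficient vector of norm one. Pass to a subsequence on which $\ell_{i,n}\to\ell_i$. The arrangement consists of the zero sets of the $\ell_i$ and the splits of $T$.

Let $F_n$ be the same sum with $\ell_i$ in place of $\ell_{i,n}$. On each compact subset of a chamber, $F_n=f_n$ for large $n$. Since $U$ contains a negative chamber, $F_n|_U\ne0$ for large $n$.

These restrictions lie in one finite-dimensional space of restricted jump networks. Normalize them and take a convergent subsequence. Its limit $F$ is nonzero and satisfies $\sigma_TF\ge0$ almost everywhere on $U$. It is affine on each chamber, so the inequality holds throughout $U$. ∎

**Proof of Proposition 2.** Let $\Phi_K(r)$ say that some network of width $K$ correctly classifies at least one point in every subcube of side $r$. Put $r_K=\inf\{r>0:\Phi_K(r)\}$. Every network of width $K$ has error at least $r_K^d$.

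Conversely, the error set is a union of convex sets whose number is bounded in terms of $K$ and $T$. A convex subset of the unit cube that contains no cube of side $r$ has volume $O_d(r)$. Therefore $W_T\le K$ if and only if $r_K=0$. This is a first-order statement about the reals, so Tarski's theorem gives (a).

For fixed $d$, the formula $\Phi_K$ has one free variable, polynomials of degree at most three, and three quantifier blocks of sizes $O(K),d,d$. Quantifier elimination gives an equivalent formula whose integer coefficients have bit length at most $C_T2^{O_d(K)}$ (Basu et al., 2006, Theorem 14.16). If $r_K>0$, it is a root of one of the resulting nonzero polynomials. Cauchy's root bound gives $r_K\ge2^{-C_T2^{O_d(K)}}$, which proves (b).

If $W_T\le K$, width $K$ fits the first $n$ points with probability at least $1-n\varepsilon$ for every $\varepsilon>0$, hence almost surely. If $W_T>K$, the error at width $K$ is bounded away from zero. This class has finite VC dimension, so empirical errors converge uniformly almost surely (Anthony and Bartlett, 1999). Width $K$ then eventually fails to fit the sample. This proves (c). ∎

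## B Equations Between Measures

We use the following form of Post's correspondence problem.

**Fact.** There are disjoint finite alphabets $\Sigma,\Delta$ and morphisms $\gamma_1,\gamma_2:\Sigma^*\to\Delta^*$ such that the set of words $u\in\Delta^+$ for which

$$\gamma_1(w)=u\,\gamma_2(w)\quad\text{for some }w\in\Sigma^*$$

is many-one complete among the recursively enumerable sets.

This is the standard reduction (Sipser, 2013, proof of Theorem 5.15), applied to a universal machine. Only the initial domino depends on the input, and it supplies $u$. We call such words $u$ *solvable*.

Extend the morphisms by letting $\gamma_1(a)$ be empty and $\gamma_2(a)=a$ for $a\in\Delta$. The equation becomes $\gamma_1(uw)=\gamma_2(uw)$. Identify $\Sigma\cup\Delta$ with $\{1,\dots,k\}$.

**Matrices.** Treat the letters of $\Delta$ as the nonzero digits in base $|\Delta|+1$. Let $n_i(w)$ be the integer with digits $\gamma_i(w)$, least significant first. Then

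$$n_i(aw)=n_i(a)+(|\Delta|+1)^{|\gamma_i(a)|}n_i(w).$$

Prepending $a$ therefore multiplies the vector $(1,n_1,n_2,n_1^2,n_1n_2,n_2^2)^\top$ by a nonnegative integer matrix with positive diagonal. Divide these matrices by a common integer $\Lambda$ to obtain matrices $A_a$ with column sums at most $1/2$. For $w=a_1\cdots a_n$, put $A_w=A_{a_1}\cdots A_{a_n}$. With $r=(0,0,0,1,-2,1)$,

$$rA_w\mathbf e_1=\Lambda^{-|w|}\bigl(n_1(w)-n_2(w)\bigr)^2. \tag{2}$$

**Codes.** For $0\le a\le k$, let $\varphi_a(s)=(s+2a)/(2k+1)$. These maps send $[0,1]$ to disjoint subintervals. Give the empty word the code $0$, and set $c(wa)=\varphi_a(c(w))$. Distinct words have distinct codes.

**The system.** The unknowns are finitely supported nonnegative measures on $[0,1]$. They are $S$, $E$, the measures $G_a$ for $a\in\Sigma$, and six-component vectors $X_0,\dots,X_k$. A lower star denotes push-forward. The equations are

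$$S+\tfrac12\sum_{a\in\Sigma}\varphi_{a*}G_a=E+\sum_{a\in\Sigma}G_a, \tag{3}$$

$$E\,\mathbf e_1+\sum_{a=1}^kA_aX_a=\sum_{a=0}^k\varphi_{a*}X_a, \tag{4}$$

$$(X_0)_4+(X_0)_6=2(X_0)_5. \tag{5}$$

**Lemma 5.** If a solution has $S(\{c(u)\})>0$, then $u$ is solvable. If $u$ is solvable, there is a solution with $S=\delta_{c(u)}$ in which every scalar unknown has mass at most $2$.

*Proof.* Define $\chi(c(uw))=2^{|w|}$ for $w\in\Sigma^*$, and $\chi=0$ elsewhere. Since $u$ ends in a letter of $\Delta$, we have $\chi\circ\varphi_a=2\chi$ on $[0,1]$ for $a\in\Sigma$. Integrating $\chi$ against (3) gives $\int\chi\,dE=\int\chi\,dS>0$. Thus $E$ has an atom at some $c(uw)$.

Next define the row vector $\psi(c(v))=rA_v$ for every word $v$, and $\psi=0$ elsewhere. On $[0,1]$ we have $\psi\circ\varphi_a=\psi A_a$ for $a\ge1$, and $\psi\circ\varphi_0=r\mathbf 1_{\{0\}}$. Equations (4) and (5) give

$$\int\psi\,\mathbf e_1\,dE=rX_0(\{0\})=0.$$

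By (2) the integrand is nonnegative. It therefore vanishes at $c(uw)$, so $\gamma_1(uw)=\gamma_2(uw)$.

Conversely, suppose that $uw=a_1\cdots a_n$ is a solution word, and let $c_j=c(a_1\cdots a_j)$. For $|u|<j\le n$, give $G_{a_j}$ an atom of mass $2^{-(j-1-|u|)}$ at $c_{j-1}$. Put $E=2^{-|w|}\delta_{c_n}$. This solves (3).

Set $v_n=2^{-|w|}\mathbf e_1$ and $v_{j-1}=A_{a_j}v_j$. For $1\le j\le n$, give $X_{a_j}$ the atom $v_j$ at $c_{j-1}$, and put $X_0=v_0\delta_0$. This solves (4), and (5) follows from (2). Both sequences of masses decrease by a factor of at least two at each step, which gives the bound. ∎

## C Construction of the Tree

### C.1 A planar layout for the equations

The *direction* of a non-horizontal line in the $(x,y)$-plane is $dx/dy$. A *layout* consists of finitely many rational points, called *centres*, and lines of directions $-1,1,6$, called *tracks*. Centres are assigned to tracks that contain them, as follows.

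- A *junction* belongs to three tracks, one of each direction. It is declared *upright* or *inverted*.
- A *live* track $e$ has one *pinhole* centre $(x_e,y_e)$ and a rational offset $\xi_e$. Every other track is *dead* and has a *plug* centre.
- Certain live tracks, the *buses*, also have two *stop* centres.
- Three *anchor* centres belong to no track.

Pinholes, plugs and stops belong to one track each. The layout is *generic* if distinct centres differ in both coordinates, and any line of direction $-1$, $1$ or $6$ through two centres is a track to which both are assigned.

For an affine map $\alpha$ of slope $\alpha'\ne0$, write $\alpha_\#\mu=\alpha'\cdot\alpha_*\mu$. Suppose each live track carries a finitely supported signed measure $\mu_e$ on $\mathbb R$. For a junction $J=(x_J,y_J)$ on $e$, put

$$\pi_{e,J}(s)=\xi_e+(y_J-y_e)s,\qquad m_{e,J}=(\pi_{e,J})_\#\mu_e.$$

For a dead track put $m_{e,J}=0$. Let $m_1,m_2,m_3$ be the masses at a point $t$ of the three measures at $J$, in the order of directions $-1,1,6$. The *junction rule at $t$* is

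$$m_1+m_2+m_3=0,\qquad m_1\ge0,\qquad m_1+m_2\ge0. \tag{6}$$

The inequalities are reversed at an inverted junction.

**Lemma 6.** There are a generic layout and a constant $B$ with the following properties. Each scalar unknown of (3)–(5) has a bus of direction $6$ and offset $0$. The bus of $S$ has an upright junction $J_*$ below its pinhole. The other two tracks of $J_*$ are dead, and $J_*$ is interior to the triangle of anchors. Moreover:

(a) Every solution with masses at most $2$ extends from the buses to all live tracks so that (6) holds for all $t$ at every $J\ne J_*$. All the measures $\mu_e$ and $m_{e,J}$ have support in $[-B,B]$ and total variation at most $B$.

(b) Suppose (6) holds for $|t|\le B$ at every $J\ne J_*$, and the bus measures have no atoms in $[-2k,2k+1]\setminus[0,1]$. Then their restrictions to $[0,1]$ are nonnegative and solve (3)–(5).

*Proof.* *Paths.* Let $e,e'$ be unused tracks of two junctions $J,J'$. Join the junctions by a polygonal path that starts along $e$ and ends along $e'$. Each segment lies on its own live track. Each bend is a junction whose third track is dead.

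Along a segment from $I$ to $I'$ on a track $f$, the measure $m_{f,I'}$ is the $\#$-image of $m_{f,I}$ under $\pi_{f,I'}\circ\pi_{f,I}^{-1}$. This map has fixed point $\xi_f$ and slope $(y_{I'}-y_f)/(y_I-y_f)$. It can be any rational affine map whose slope is neither $0$ nor $1$.

The equality in (6) reverses the sign at each bend. With three directions available, the number of bends can have either parity. A path can therefore impose $m_{e',J'}=\pm\alpha_\#m_{e,J}$ for either sign and any invertible rational affine map $\alpha$.

*Equations.* Clear denominators and repeat terms. Each scalar equation then equates two nonempty sums of terms $\alpha_\#Y$, where $Y$ is an unknown and $\alpha\in\{\mathrm{id},\varphi_0,\dots,\varphi_k\}$.

For each term, put a junction on the bus of $Y$, with one dead track and one output track. Call it a *tap*. An *adder* is an upright junction with inputs of directions $-1,1$ and an output of direction $6$. Use paths to feed the terms of each side, and their successive partial sums, into a chain of adders with positive signs. Join the two final outputs by a path that equates the two sides.

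When the unknowns are nonnegative, the sign of every $m_{e,J}$ is known in advance. The inequalities in (6) hold at adders. Orient the taps and bends so that they hold there too. This gives (a) for large $B$.

A point $s\in[0,1]$ corresponds to one value of $t$ at each junction serving a given equation. Enlarge $B$ to cover all these values, and also $\pi_{e,J}([0,1])$ for every junction on a bus. In (b), the equalities give that equation at $s$, with the bus measures evaluated at points $\alpha^{-1}(s)\in[-2k,2k+1]$. At those points the bus measures agree with their restrictions to $[0,1]$. The inequality at a tap gives nonnegativity.

*Genericity.* Place the centres one at a time. A new centre is free or is confined to one track, and it must avoid finitely many other lines. Only two choices on each path are coupled.

First, the path must reach $e'$. Give its last three segments distinct directions. As the penultimate bend slides along its track, the last bend slides along $e'$. All but finitely many positions are admissible for both.

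Second, the slopes of the segment maps must have a prescribed product. Choose all but the last two pinholes so that the remaining product $q$ is not $1$. If the last two segments are $I_1I$ and $II_2$, put their pinholes at $I+a(I_1-I)$ and $I+b(I_2-I)$. The constraint is

$$b=\frac{a}{q+(1-q)a}.$$

Each of $a$, $b$ and $a/b$ is a nonconstant rational function of $a$. So both pinholes, and the line joining them, meet the requirements for all but finitely many rational $a$. ∎

### C.2 Rectangles and labels

Fix small positive rationals $\rho,\kappa,\eta$, to be chosen in that order. For a live track $e$, put $p_e=(x_e+\eta\xi_e,y_e)$. Let $\ell_{e,s}$ be the line through $p_e$ whose direction is that of $e$ plus $\eta s$. At a junction $J$ on $e$, this line passes through

$$(x_J+\eta\,\pi_{e,J}(s),\,y_J). \tag{7}$$

The *window* of $J$ is $\{(x_J+\eta t,y_J):|t|\le B\}$.

The only variable parameter is $s_*\in[0,1]$. Writing $S$ also for the bus of that unknown, put $x_*=x_{J_*}+\eta\,\pi_{S,J_*}(s_*)$.

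At each centre we place a *gadget* made of axis-aligned rectangles called *cells*. Some cells, or parts of cells, are *blockers*.

- **Plug or anchor.** There is one blocker cell, a square of side $\rho$ centred at the point.
- **Pinhole.** The cell is the square of side $2\rho$ centred at $p_e$. Its two quarters not entered by $\ell_{e,0}$ are blockers.
- **Stops.** For $i=0,1$, the $i$th stop is a blocker cell, a square of side $\rho$. It touches $\ell_{e,i}$ only at a corner, at the height of its centre, and lies on the side away from $\ell_{e,1-i}$.
- **Junction.** Use the coordinates $(p-J)/\rho$, rotated by $180^\circ$ if $J$ is inverted. There are three blocker cells,
$$Z_1=[-2,2]\times[2,4],\quad Z_2=[6,7]\times[-6,1],\quad Z_3=[-42,-8]\times[-8,-7],$$
each with its sides moved inward by $\kappa$. The *mirror cell* is the product of the $x$-range of $Z_1$ and the $y$-range of $Z_2$. Its intersection with $y=0$ is the *mirror*, and its part with $y<0$ is its *negative part*.
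- **The junction $J_*$.** Here $Z_1$ is instead the cell $[-2,3]\times[2,4]$. Only $[-2,a]\times[2,3]$ and $[a,3]\times[3,4]$ are blockers in it, where $a=(x_*-x_{J_*})/\rho$. In global coordinates they touch at $p_*=(x_*,y_*)$, with $y_*=y_{J_*}+3\rho$.

**Lemma 7.** The parameters can be chosen, independently of $s_*$, so that the following hold.

1. A line that meets the window of $J$ and enters no blocker passes through $p_e$ for a live track $e$ of $J$, or else $J=J_*$ and it passes through $p_*$.
2. For $|s|\le B$, the line $\ell_{e,s}$ can enter only the pinhole cell, mirror cells and stops of $e$. On a bus, it enters no stop for $s\in[0,1]$, and it enters a stop for $s\in[-2k,2k+1]\setminus[0,1]$.
3. Cells have disjoint $x$-ranges, except for each $Z_1$ and its mirror cell. They have disjoint $y$-ranges, except for each $Z_2$ and its mirror cell. Through each $p_e$ there is a line $\ell_e^0$ that meets no other cell and whose direction has the same sign as that of $e$.
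4. There is a finite sum $\omega$ of indicators of strips and half-planes that is $0$ on the cells and at least $1$ elsewhere. Its vertical boundary lines contain edges of cells.

*Proof.* Each gadget lies within $50\rho$ of its centre. For small $\rho$, genericity gives statement 3 and keeps each track away from gadgets not assigned to it.

For statement 4, let $X$ and $Y$ be the unions of the $x$-ranges and $y$-ranges of the cells. Start with $\mathbf 1\{x\notin X\}+\mathbf 1\{y\notin Y\}$. It remains to cover, by oblique strips that avoid all cells, the products of ranges that are not cells.

A product of ranges from two different gadgets lies near a point that is not a centre. For small $\rho$, one strip covers it.

Within a junction there are five such products, and it suffices to treat $\kappa=0$. Four of them use a range of $Z_3$. Each of their points lies on a line of negative slope through $(-5,-13/2)$. Such a line misses the four cells, because $Z_3$ is southwest of that point and the others are northeast of it. On the fifth product $3x+4y\ge26$, whereas $3x+4y\le25$ on the cells.

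By compactness, finitely many thin strips cover these five products and avoid the junction's cells. Perturb the strips so that none is parallel to a line through two centres. For small $\rho$ they avoid the other gadgets too. Now fix $\rho$.

Suppose statement 1 fails along a sequence with $\kappa,\eta\to0$. A subsequence of the offending lines converges to a line through $J$ that enters none of the limiting blockers. Seen from $J$, the blocker $Z_2$ covers the slopes in $(-1,1/6)$ and $Z_3$ covers those in $(1/6,1)$. The blocker $Z_1$ covers all slopes of absolute value greater than $1$, including the vertical.

The limit is therefore a track of $J$, or the vertical line at $J_*$. A line close to a dead track enters its plug. A line close to a live track enters one of the two touching squares unless it passes through $p_e$. The same argument applies at $p_*$. This is a contradiction, so statement 1 holds for all small $\kappa$ and $\eta$.

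Finally fix $\kappa$. The tracks miss the shrunken junction blockers, and the bus of $S$ misses the special cell $Z_1$. Statement 2 follows for small $\eta$. ∎

We also take $\rho$ small enough that the gadget at $J_*$ lies inside the triangle of anchors. We take $\eta$ small enough that $\eta B<\rho$. We further require that each $\ell_{e,s}$ which meets a window on $e$, or has $|s|\le B$, has direction within $1/2$ of that of $e$.

Choose a rational $R$ such that all gadgets lie in $(-R,R)^2$. Let $D>R$ be a rational constant, to be fixed in Appendix E. Partition $\Omega=[-R,R]\times[-D-1,R]$ into

- the blockers;
- the region $\mathsf H=\{x>x_*,\ y<-D\}$;
- the region $\mathsf N$, consisting of $\{x<x_*,\ y<-D\}$ and the negative parts of the mirror cells;
- the remainder $\mathsf P$.

Call the blocker $Z_3$ at $J_*$ *flipped*, and all other blockers *ordinary*. Label $(p,z)\in\Omega\times[-1,1]^2$ according to the region of $p$ and the quadrant of $z$:

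| Region of $p$ | I $(+,+)$ | II $(-,+)$ | III $(-,-)$ | IV $(+,-)$ |
|---|---|---|---|---|
| $\mathsf P$ | $+$ | $+$ | $+$ | $-$ |
| $\mathsf N$ | $-$ | $+$ | $-$ | $-$ |
| ordinary blocker | $+$ | $+$ | $-$ | $-$ |
| flipped blocker | $-$ | $+$ | $+$ | $-$ |
| $\mathsf H$ | $+$ | $+$ | $+$ | $+$ |

The label depends on $s_*$ only through the test $x>x_*$. It is therefore computed by a tree $T(s_*)$ with this test at the root and two fixed subtrees.

## D Bounded Width Forces Halting

Throughout this appendix, $s_*=c(u)$ for a word $u\in\Delta^+$ that is not solvable. We prove that $W_{T(s_*)}=\infty$.

### D.1 The planar constraints

Write a planar jump network as

$$g=\lambda_0+\sum_\ell\lambda_\ell\,\mathbf 1\{\text{right of }\ell\},$$

where the lines are distinct and each affine function $\lambda_\ell$ is nonzero. For a horizontal line, read "above" for "right of". Call these lines *active*. The *jump* across $\ell$ at $p\in\ell$ is $\lambda_\ell(p)$. We use two elementary facts.

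First, an active line cannot meet an open set on which $g$ agrees almost everywhere with an affine function. Indeed, near a point of $\ell$ on no other active line, the two affine pieces differ by $\lambda_\ell$.

Second, define the *sector values* $g_p(v)=\lim_{\varepsilon\downarrow0}g(p+\varepsilon v)$ for vectors $v$ not parallel to an active line. Then

$$g_p(v)+g_p(-v)\quad\text{does not depend on }v, \tag{8}$$

because each active line through $p$ contributes its jump to exactly one of the two terms.

**Lemma 8.** If $g=0$ on the blockers, $g\ge0$ on $\mathsf P$, and $g\le0$ on $\mathsf N$, then the jump of $g$ across $x=x_*$ vanishes identically.

*Proof.* No active line enters a blocker.

At each $p_e$, and at $p_*$, the sector values are zero in two opposite quadrants and nonnegative in the other two. By (8), they are all zero. Hence every active line through such a point has zero jump there.

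The jump along $\ell_{e,s}$ is therefore a multiple of $y-y_e$. Define $\mu_e(\{s\})$ to be the coefficient. By (7), the measure $m_{e,J}$ records the jumps of these lines where they cross the height of $J$.

The line containing a mirror passes through $Z_2$, so it is not active. Since $g$ has opposite weak signs on its two sides, $g$ vanishes on the mirror away from finitely many crossings. At every point of the window, the two horizontal sector values are thus zero.

Go from the left sector to the right sector through the upper half-plane. The lines are crossed from left to right in increasing order of direction. The partial sums of their jumps are sector values, and the total is zero. By Lemma 7(1), this gives (6) at every $J\ne J_*$.

Lemma 7(2) gives the support condition in Lemma 6(b). So the bus measures restrict to a solution of (3)–(5). By Lemma 5, $\mu_S(\{s_*\})=0$.

Only $\ell_{S,s_*}$ and the vertical line can be active through the mirror point $(x_*,y_{J_*})$. Their jumps sum to zero there, so the vertical jump vanishes at that point. It also vanishes at $p_*$. Since it is affine along the line, it is identically zero. ∎

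### D.2 Every limit vanishes

Let $O$ be the interior of $\Omega$ with the closures of $\mathsf H$ and the blockers removed. This open set is connected, and it equals $\mathsf P\cup\mathsf N$ up to a null set. Put $Q=\operatorname{conv}(O)$. Every line that meets $Q$ meets $O$. By the first fact above,

$$\text{a planar jump network that vanishes on }O\text{ vanishes on }Q. \tag{9}$$

The open set $Q$ contains all blockers and the open segment $\Gamma=\{x_*\}\times(-D-1,-D)$.

Suppose that $W_{T(s_*)}<\infty$. Apply Lemma 1(b) to the union $U$ of those chambers whose closures contain a nonempty relatively open subset of $Q\times\{0\}$. Both labels occur on $U$. We obtain a jump network $F$ that has the correct weak signs on $U$ and is not identically zero there.

Call $p$ and $z$ generic if they avoid the finitely many exceptional lines determined by $F$ and the arrangement. For generic $p\in Q$, generic $z$ and small $\varepsilon>0$, the point $(p,\varepsilon z)$ lies in $U$, and

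$$F(p,\varepsilon z)=g(p)+\lambda_z(p)+\varepsilon\bigl(h(p)\cdot z+e(z)\bigr). \tag{10}$$

Here $g$ and both components of $h$ are planar jump networks, each $\lambda_z$ is affine, and

$$\lambda_{-z}=-\lambda_z,\qquad e(-z)=e(z).$$

To obtain (10), consider each hyperplane in $F$. If it does not contain the plane $z=0$, its indicator depends only on $p$ for small $\varepsilon$, and its term contributes to $g$ and $h$. Otherwise its indicator is $\frac12+\frac12\operatorname{sign}\ell(z)$ for a linear form $\ell$. The constant part contributes to $g$ and $h$, and the sign part contributes to $\lambda_z$ and $e$.

The leading term $g(p)+\lambda_z(p)$ has the weak signs in the table. We now show that every term of (10) vanishes.

**Quadrants I and III.** Let $z$ lie in I. Comparing $z$ with $-z$ shows that $\lambda_z\ge0$ on the ordinary blockers and $\lambda_z\le0$ on the flipped blocker. The latter lies in the convex hull of the anchors. So $\lambda_z$ vanishes on an open set, and hence identically.

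Columns I and III now give the hypotheses of Lemma 8. Therefore $g$ has no jump across $x=x_*$.

**Quadrants II and IV.** Let $z$ lie in IV. On $\mathsf P$ we have $g\ge0\ge g+\lambda_z$. On $\mathsf N$ we have $g\le0\le g-\lambda_z$. Thus $\lambda_z\le0$ on $O$, and so on $Q$.

Take a point of $\Gamma$ that lies on no active line other than $x=x_*$. There $g$ has the same limit from both sides. The left side belongs to $\mathsf N$ and gives $g\le0$. The right side belongs to $\mathsf H$ and gives $g+\lambda_z\ge0$. Hence $\lambda_z\ge0$ at an interior point of $Q$, and it follows that $\lambda_z\equiv0$.

The preceding inequalities now give $g=0$ on $O$. By (9), $g=0$ on $Q$.

**First-order terms.** Since the leading term vanishes, $h(p)\cdot z+e(z)$ has the weak signs in the table.

For $z$ in I, both numbers $e(z)\pm h(p)\cdot z$ are nonnegative on $\mathsf P$ and nonpositive on $\mathsf N$. Therefore $e(z)=0$, and $h(p)\cdot z=0$ on $O$. This holds for every generic $z$ in I, so $h=0$ on $O$. By (9), $h=0$ on $Q$.

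The row $\mathsf P$ now gives $e\ge0$ in II and $e\le0$ in IV. Since $e$ is even, it vanishes there too.

Thus $F$ vanishes on an open subset of every chamber in $U$, and hence on all of $U$. This contradiction proves that $W_{T(s_*)}=\infty$. ∎

## E Halting Gives Bounded Width

**Lemma 9.** For sufficiently large $D$, there is a constant $\lambda>0$ with the following property. For every solvable $u$, with $s_*=c(u)$, some planar jump network $g$ satisfies, almost everywhere,

$$g=0\text{ on the blockers},\quad 0<g<\lambda\text{ on }\mathsf P,\quad -\lambda<g<0\text{ on }\mathsf N,\quad g>\lambda\text{ on }\mathsf H.$$

*Proof.* Take the measures given by Lemmas 5 and 6(a). In this proof, all bounds and all constants $M_i$ are independent of $u$, of the solution word, and of $D$. This is possible because the measures have bounded total variation and the lines $\ell_{e,s}$ range over a fixed compact family.

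**Step 1: the prescribed jumps.** For each live track, put

$$g_e=\sum_s\mu_e(\{s\})(y-y_e)\Bigl(\mathbf 1\{\text{right of }\ell_{e,s}\}-\mathbf 1\{\text{right of }\ell_e^0\}\Bigr)+M_1q_e.$$

To define $q_e$, let $X=x-x_e-\eta\xi_e$ and $Y=b(y-y_e)$, where $b$ is the direction of $\ell_e^0$. Set

$$q_e=|X|+|Y|-|X-Y|.$$

This function vanishes in the two blocked quadrants at $p_e$ and equals $2\min(|X|,|Y|)$ in the two free quadrants. The sum in $g_e$ is supported in a fixed double cone whose edges lie strictly inside the free quadrants, and it is $O(|y-y_e|)$ there. So for large $M_1$, the function $g_e$ is zero in the blocked quadrants and positive in the free ones.

Also put

$$g_*=m(y_*-y)\bigl(\mathbf 1\{x>x_*\}-\mathbf 1\{y>y_*\}\bigr),\qquad m=\frac{y_S-y_{J_*}}{y_*-y_{J_*}}>0.$$

It is zero in the blocked quadrants at $p_*$ and positive in the free ones. At the mirror of $J_*$, its jump is $y_S-y_{J_*}$. This cancels the jump along $\ell_{S,s_*}$.

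**Step 2: the cells.** By Lemma 7(2) and (3), the function $g_*+\sum_eg_e$ has the following form on each cell, up to an affine function with bounded coefficients.

- On a blocker cell it is zero.
- On a pinhole cell it is $g_e$, and on the special cell $Z_1$ it is $g_*$.
- On the mirror cell of $J$ it is
$$\sum_\ell\bigl(j_\ell+c_\ell(y-y_J)\bigr)\mathbf 1\{\text{right of }\ell\}. \tag{11}$$
The sum runs over the lines crossing the window. Here $j_\ell$ is the jump at the mirror, and $\sum_\ell|c_\ell|$ is bounded.

Suppose $J$ is upright, and group the lines in (11) by their crossing point. In each group the $j_\ell$ sum to zero, and their partial sums in increasing order of direction are nonnegative. This follows from (6), or from Step 1 at $J_*$.

Hence $\sum_\ell j_\ell\mathbf 1\{\text{right of }\ell\}$ is nonnegative above the mirror. Below the mirror the order of the lines in each group is reversed, so the sum is nonpositive. Adding $M_2(y-y_J)$ to (11) makes both signs strict. At an inverted junction, subtract this term instead.

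We can add any prescribed affine function on each cell. For each cell other than a $Z_1$, choose a nearly vertical, but not vertical, strip that contains it and misses all other cells. The one exception is that the strip of a mirror cell also contains its $Z_1$. Multiply the indicator of each strip by the desired affine function. Then correct each $Z_1$ using a horizontal strip. Lemma 7(3) provides these strips.

After these bounded corrections, the function is zero on the blockers and has the required strict signs in the rest of each cell.

**Step 3: outside the cells.** Choose $R'>R$ so that no non-vertical line used above or in $\omega$ meets $[-R,R]\times(-\infty,-R']$. Add $M_3\omega$. For large $M_3$, the resulting function $\tilde g$ is positive outside the cells in $[-R,R]\times[-R',R]$. It is bounded on that rectangle and unchanged on the cells.

Apart from $g_*$, every term supported by a vertical line depends only on $x$. Hence, for $|x|\le R$ and $y<-R'$,

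$$\tilde g=m(y_*-y)\mathbf 1\{x>x_*\}+\phi(x)+\beta y,$$

where $\phi$ is bounded and is affine for $|x-x_*|<\rho$. Let $\phi_0$ be that affine piece, extended to all $x$. Choose $M_4$ so that $|\phi|<M_4$ and

$$|\phi(x)-\phi_0(x)|<M_4|x-x_*|\qquad(x\ne x_*,\ |x|\le R). \tag{12}$$

**Step 4: the bottom of the domain.** Take $D>2R'$ and put $\lambda=m(y_*+D)$. Keep $g=\tilde g$ for $y>-R'$. By adding affine functions on three horizontal bands, arrange that below this height

$$g=m(y_*-y)\mathbf 1\{x>x_*\}+
\begin{cases}
\phi+M_4,&-D/2<y<-R',\\
\phi-\phi_0-M_4(x-x_*),&-D<y<-D/2,\\
\phi-\phi_0+M_4(x-x_*),&y<-D.
\end{cases}$$

The second summand is bounded. It is positive in the first band. By (12), it has the sign of $x_*-x$ in the second band and the sign of $x-x_*$ in the third.

To the left of $x_*$, the function $g$ is therefore bounded, positive above $y=-D$, and negative below it.

To the right of $x_*$, the first summand lies in $(0,\lambda/2+O(1))$ on the first band and in $(\lambda/2-O(1),\lambda)$ on the second. It exceeds $\lambda$ on the third.

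All the required inequalities follow once $D$ is large, and this choice does not depend on $u$. ∎

**Proof of Theorem 3.** Fix a rational $D$ as in Lemma 9. Let $u$ be solvable, and let $I$ be the $x$-range of the flipped blocker. Define the jump networks

$$F_0(p,z)=g(p)+\lambda\bigl(\mathbf 1\{z_2>0\}-\mathbf 1\{z_1>0\}\bigr),\qquad F_1(p,z)=z_1\bigl(1-2\cdot\mathbf 1\{x\in I\}\bigr).$$

In quadrants I, II, III and IV, the function $F_0$ equals $g$, $g+\lambda$, $g$ and $g-\lambda$, respectively. It has the strict signs in the table, except over the blockers in quadrants I and III. There it is zero, and $F_1$ has the required sign. Lemma 1(a) gives $W_{T(c(u))}<\infty$.

Together with Appendix D, this proves

$$u\text{ is solvable}\iff W_{T(c(u))}<\infty.$$

Rescale $\Omega\times[-1,1]^2$ to $[0,1]^4$. The trees $T(c(u))$ become the trees $T_\theta$ for one fixed tree $T$, where $\theta$ is a fixed rational affine function of $c(u)$. This is a computable reduction from the complete set in Appendix B. Finally, the set in Theorem 3 is recursively enumerable by Proposition 2(a). ∎
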